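\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{Minimum time transfer of an arbitrary population in a qubit\\ with asymmetrically bounded transverse field control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A closed two-level system with fixed detuning starts in one of its levels and is driven by one transverse field, confined to a compact interval that contains zero. For every such interval and every target population, with the final relative phase left free, we determine the minimum transfer time and all optimal controls. As the target grows, one candidate cycles at explicit thresholds through four types of bang-bang sequence, or two if the field cannot change sign. Its pulse durations follow from the unique root of a scalar equation. It is globally optimal when the largest amplitude is below the detuning or when a single pulse suffices. Otherwise its only competitor is an explicit bang-singular-bang control. For a nonnegative field and a uniform superposition, this proves the pattern of optimality that Evangelakos, Paspalakis and Stefanatos obtained numerically for two or more Off pulses. For a nonnegative field whose bound exceeds the detuning, the singular control is the unique fastest population inversion.
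\end{abstract}

\maketitle

\section{Introduction}

Every operation on a qubit competes with the loss of coherence. The shortest time in which a bounded field can produce a given change of state is therefore a basic quantity in quantum technologies \cite{Koch}.

Pontryagin's Maximum Principle \cite{Pontryagin,Vinter,BSS} reduces such questions to a list of candidates, and the hard step is usually to choose among them. For a qubit with detuning $\Delta$ and one transverse field $|\Omega|\le\Omega_0$, Boscain and Chitour \cite{BC} described the candidates for weak fields. Boscain and Mason \cite{BM} solved the population inversion for $\Omega_0\ge\Delta$ and reduced it to at most eight candidates for $\Omega_0<\Delta$. The limit $\Omega_0/\Delta\to0$ was analyzed in Ref.~\cite{MSBC}. Related studies treat other initial and final states \cite{Hegerfeldt,Lin}, gates \cite{Lin,Reparaz} and the charging of a spin pair \cite{EPS24}. For a nonnegative field, Mazzoncini \emph{et al.} \cite{Mazzoncini} found numerically that the largest energy stored in a two-level battery is a staircase function of time. The closest work to ours is that of Evangelakos, Paspalakis and Stefanatos \cite{EPS}, on reaching a uniform superposition with $0\le\Omega\le\Omega_0$. They showed that the candidates are of two types, symmetric and complementary. They compared the types analytically for one Off pulse and numerically for more.

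Here we allow any target population and any compact control interval containing zero. As in Ref.~\cite{EPS}, there is no relaxation, the qubit starts in one of its levels and the final phase is free. We find the minimum time and all optimal controls, and every comparison is analytic. The result is the Theorem of Sec.~\ref{sec:synthesis}. It contains the pattern of Ref.~\cite{EPS} as a special case, and shows two features absent from that case. If the field can take both signs, two mixed types, whose end pulses have opposite signs, enter between the symmetric and complementary ones. If the field is strong, an optimal trajectory may contain a singular arc. The proof represents each family of candidates by a curve in the plane of duration and rotation angle. The slope of the curve is the value of the control Hamiltonian, and this allows us to compare sequences with any number of pulses.

The solution also gives the exact charging curve of the battery just mentioned. Section~\ref{sec:problem} states the problem and Sec.~\ref{sec:analysis} lists the candidates. Section~\ref{sec:solution} selects the optimal ones, Sec.~\ref{sec:examples} gives examples and Sec.~\ref{sec:conclusion} concludes.

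\section{The Optimal Control Problem}
\label{sec:problem}

The Hamiltonian is
\begin{equation}
\hat H(t)=\frac{\hbar}{2}\left[\Delta\sigma_z+\Omega(t)\sigma_x\right],\qquad\Delta>0 .
\end{equation}
We measure time in units of $1/\Delta$ and let $u=\Omega/\Delta$ be any measurable function with
\begin{equation}
\label{bounds}
-b\le u(t)\le a,\qquad a\ge b\ge0,\quad a>0 .
\end{equation}
The ordering $a\ge b$ is no restriction, since conjugation with $\sigma_z$ reverses the sign of $u$ and preserves populations. The Bloch vector $\vec r=(x,y,z)$ obeys
\begin{equation}
\label{bloch}
\dot{\vec r}=\vec B\times\vec r,\qquad\vec B=u\hat x+\hat z,\qquad\vec r(0)=\hat z .
\end{equation}
Given $0<\Theta\le\pi$, we seek the minimum time $T_{\min}(\Theta)$ in which one can achieve
\begin{equation}
z(T)=\cos\Theta ,
\end{equation}
that is, transfer the population $\sin^2(\Theta/2)$. The problem of Ref.~\cite{EPS} is $b=0$, $\Theta=\pi/2$. Controls that agree almost everywhere are identified.

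We use the notation
\begin{equation}
\alpha=\arctan a,\qquad\beta=\arctan b,\qquad\delta=\alpha+\beta,\qquad\omega_v=\sqrt{1+v^2}.
\end{equation}
An \emph{$a$-pulse}, $u=a$, rotates $\vec r$ with frequency $\omega_a$ about $\hat n_a=(\sin\alpha,0,\cos\alpha)$. A \emph{$b$-pulse}, $u=-b$, rotates it with frequency $\omega_b$ about $\hat n_b=(-\sin\beta,0,\cos\beta)$, and is an Off pulse if $b=0$. The two labels are kept distinct even when $a=b$.

\section{Analysis of the optimal control problem}
\label{sec:analysis}

\subsection{Maximum Principle}

Replacing the target by the cap $z\le\cos\Theta$ does not change the optimal controls. For an optimal control, the Maximum Principle \cite{Pontryagin,Vinter,BSS} then gives a nonzero costate $\vec\lambda\perp\vec r$ with $\dot{\vec\lambda}=\vec B\times\vec\lambda$, which we normalize to unit length. As in Ref.~\cite{EPS} we use $\vec\phi=\vec r\times\vec\lambda$, which satisfies
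\begin{equation}
\label{phi}
\dot\phi_x=-\phi_y,\qquad\dot\phi_y=\phi_x-u\phi_z,\qquad\dot\phi_z=u\phi_y .
\end{equation}
The control maximizes the control Hamiltonian, and the maximum is a nonnegative constant,
\begin{equation}
\label{Hc}
u\phi_x+\phi_z=h\ge0 .
\end{equation}
Thus $u=a$ where $\phi_x>0$ and $u=-b$ where $\phi_x<0$. For $\Theta<\pi$, transversality says that $\vec\lambda(T)$ points south along the meridian, so $\lambda_z(T)=-\sin\Theta$. This equality also holds for $\Theta=\pi$, because $\vec\lambda\perp\vec r$.

Set $Z=z-i\lambda_z$. The frame $(\vec r,\vec\lambda,\vec\phi)$ is orthonormal, so $|Z|^2=1-\phi_z^2$, and the boundary conditions are
\begin{equation}
\label{bc}
Z(0)=1,\qquad Z(T)=e^{i\Theta},\qquad\phi_z(0)=\phi_z(T)=0 .
\end{equation}
In particular $h\le a$. Where $Z\ne0$, its phase $\psi$ evolves according to
\begin{equation}
\label{psidot}
\dot Z=u(y-i\lambda_y),\qquad\dot\psi=\frac{u\phi_x}{1-\phi_z^2}\ge0 .
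\end{equation}
This phase is an Euler angle about $\vec\phi$, of the kind used to integrate the free rigid body \cite{Montgomery}. We write $\Psi$ for its total increment. Conversely, suppose a control admits a unit solution of Eq.~(\ref{phi}) with $\phi_z(0)=\phi_z(T)=0$ and increment $\Psi$. Taking $\vec\lambda=\vec\phi\times\vec r$ shows that it leads to $z(T)=\cos\Psi$.

\subsection{Individual pulses}

Consider a pulse $u=v>0$, with time measured from the maximum of $\phi_x$. A pulse $u=-v$ is obtained by reversing the signs of $\phi_x$ and $\phi_y$. With $\rho=\sqrt{1-h^2/\omega_v^2}$,
\begin{gather}
\vec\phi=\frac{h}{\omega_v^2}(v,0,1)+\frac{\rho}{\omega_v}\left(\cos\omega_vt,\ \omega_v\sin\omega_vt,\ -v\cos\omega_vt\right),\\
\psi(t)-\psi(0)=\arctan\frac{v\phi_y}{1-h\phi_z}\qquad\text{as long as }h\phi_z<1 .
\end{gather}
The second formula follows by differentiation, because Eqs.~(\ref{phi}) and (\ref{Hc}) give
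\begin{align*}
v^2\phi_y^2+(1-h\phi_z)^2&=(\omega_v^2-h^2)(1-\phi_z^2),\\
(1-h\phi_z)v\dot\phi_y+hv\phi_y\dot\phi_z&=(\omega_v^2-h^2)\,v\phi_x .
\end{align*}

Put $c=\sqrt{1-h^2}$ and $w_v=\sqrt{v^2-h^2}$. For $h\le1$, $\phi_x$ vanishes at times $\pm t_v$, where $\vec\phi=(0,\pm c,h)$ and the phase has changed by $\pm\psi_v$. For $h\le v$, $\phi_z$ vanishes at times $\pm s_v$, where $\vec\phi=(h,\pm w_v,0)/v$ and the phase has changed by $\pm\chi_v$. Explicitly,
\begin{align}
t_v&=\frac1{\omega_v}\left(\frac\pi2+\arctan\frac{vh}{\omega_vc}\right),&\psi_v&=\arctan\frac vc,\label{tv}\\
s_v&=\frac1{\omega_v}\arctan\frac{\omega_vw_v}{h},&\chi_v&=\arctan w_v,\label{sv}
\end{align}
with values at $h=0$ and $h=1$ defined by continuity. For an Off pulse $t_0=\pi/2$ and $\psi_0=0$. We set $s_v=\chi_v=0$ for $h\ge v$. With a prime denoting $d/dh$,
\begin{equation}
\label{der}
t_v'=\frac{\sin\psi_v\cos\psi_v}{c^2},\qquad
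s_v'=-\frac1{w_v(1+w_v^2)}\quad(h<v),\qquad
\psi_v'=ht_v',\qquad\chi_v'=hs_v' .
\end{equation}
For $h<\min(v,1)$ we can also write $c^2s_v'=-\cos^2\psi_v\cot\chi_v$.

We collect durations and angles in the pairs
\begin{equation}
P=(t_a+t_b,\ \psi_a+\psi_b),\qquad q_v=(s_v,\chi_v),\qquad E=P-q_a-q_b .
\end{equation}
To any linear combination $X=(T_X,\Psi_X)$ of these we assign the \emph{action} $A_X=\Psi_X-hT_X$. By Eq.~(\ref{der}),
\begin{equation}
\label{action}
\Psi_X'=hT_X',\qquad A_X'=-T_X,\qquad(A_X/h)'=-\Psi_X/h^2 .
\end{equation}
For $v>0$ the pairs $(t_v,\psi_v)$ and $q_v$ coincide at $h=0$. The first increases with $h$ and the second does not. Therefore
\begin{equation}
\label{E}
T_E>0,\qquad\Psi_E>0,\qquad A_E=-\int_0^hT_E(\eta)\,d\eta<0\qquad(0<h\le1),
\end{equation}
with weak inequalities at $h=0$. The action of $q_v$ is $G_v=h\int_h^\infty\chi_v(\eta)\eta^{-2}d\eta$. Since $\chi_v$ increases with $v$,
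\begin{equation}
\label{G}
0\le G_b\le G_a,\qquad G_v>0\ \text{ if }h<v,\qquad G_b<G_a\ \text{ if }h<a\text{ and }b<a .
\end{equation}

\subsection{Candidate pulse-sequences}
\label{sec:candidates}

Let $0<h<1$. Then $Z$ never vanishes. The zeros of $\phi_x$ are simple, since $\dot\phi_x=\mp c$ there. Hence $a$-pulses and $b$-pulses alternate, and $\vec\phi$ is periodic, each period contributing $2P$ to $(T,\Psi)$. By Eq.~(\ref{bc}) the control runs from one zero of $\phi_z$ to another, so
\begin{equation}
\label{general}
(T,\Psi)=mP+\epsilon_0q_{v_0}+\epsilon_1q_{v_1},\qquad\epsilon_i=\pm1,\quad v_i\in\{a,b\},\quad h\le v_i .
\end{equation}
Here there are $m+1$ pulses. The first and last are of kinds $v_0$ and $v_1$ and last $t_{v_i}+\epsilon_is_{v_i}$, while each intermediate $v$-pulse lasts $2t_v$. For $m=0$ there is one pulse, of duration $2s_v$.

Since $m$ is even exactly when the end pulses are of the same kind, the possibilities are, for $n\ge0$,
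\begin{align}
S_n&=2nP+2q_a,& M_n^\pm&=(2n+1)P+q_a\pm q_b,& C_{n+1}&=(2n+2)P,\label{principal}\\
\tilde S_n&=2nP+2q_b,& N_n^\pm&=(2n+1)P-q_a\pm q_b,& D_n^v&=(2n+2)P-2q_v.\label{others}
\end{align}
We also write $C_0=0$. For $b=0$, the families $S_n$ and $D_n^a$ make up the symmetric type of Ref.~\cite{EPS}, and $C_n$ is its complementary type. We call $M_n^\pm$ mixed. Families that begin or end with a $b$-pulse occur only if $b>0$ and $h\le b$.

If $h=0$, then $\phi_z=-u\phi_x$ vanishes only at switchings and during Off pulses. An optimal control neither begins nor ends with an Off pulse, so it consists of complete pulses. It is therefore $S_n(0)$, or, for $b>0$, possibly $\tilde S_n(0)$ or $C_n(0)$.

If $h>1$, then $\phi_x$ cannot vanish and the control is constant. A constant control $|u|=v$ gives $z=1-2(v/\omega_v)^2\sin^2(\omega_vt/2)$, so it can be optimal only up to time $\pi/\omega_v$. These times are exactly the values of $2s_v$. All constant candidates are thus included in $S_0$ and $\tilde S_0$, with the ranges $0\le h\le a$ and $0\le h\le b$ respectively. For the other $S_n$ and for $C_n$ the range is $0\le h\le\min(a,1)$. For the other $\tilde S_n$ and for $M_n^\pm$ it is $0\le h\le\min(b,1)$.

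Nonconstant controls with $h=1$ are treated in Sec.~\ref{sec:singular}.

\section{Optimal Solution}
\label{sec:solution}

\subsection{Symmetric, mixed and complementary cases}

We first show that the families (\ref{principal}) join into one curve, which is monotone until it reaches $\Psi=\pi$.

\begin{lemma}
\label{mono}
(i) On $C_{n+1}$ and $M_n^-$, both $T$ and $\Psi$ increase strictly with $h$.

(ii) Let $X$ be $S_n$, $\tilde S_n$ or $M_n^+$. If $\Psi_X(h_0)\le\pi$, then $T_X$ and $\Psi_X$ decrease strictly for $h\ge h_0$ in the range of $X$. The only exceptions are $S_1$ for $(a,b)=(1,0)$ and $M_0^+$ for $a=b=1$. In these cases $\Psi\equiv\pi$ and the control is independent of $h$.
\end{lemma}

\begin{proof}
Part (i) follows from Eq.~(\ref{der}), since $w_b\le w_a$ gives $s_a'-s_b'\ge0$. So does part (ii) for $S_0$ and $\tilde S_0$. In the other cases it suffices to show that, below the upper end of the range, $T_X'<0$ whenever $\Psi_X\le\pi$. Put $\mu=\psi_a+\psi_b$ and $\nu=\psi_a-\psi_b$, so that $c^2T_P'=\sin\mu\cos\nu$.

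Let $X=2nP+2q_v$ with $n\ge1$, and let $\bar v$ be the other amplitude. The condition $\Psi_X\le\pi$ reads $n\mu\le\pi/2-\chi_v$. Hence $\cot\chi_v\ge\tan n\mu\ge n\tan\mu$, and
\begin{align}
c^2T_X'&=2n\sin\mu\cos\nu-2\cos^2\psi_v\cot\chi_v\nonumber\\
&\le2n\tan\mu\,(\cos\mu\cos\nu-\cos^2\psi_v)=-2n\tan\mu\,\sin^2\psi_{\bar v}.\label{ineq1}
\end{align}

Let $X=M_n^+$ and $m=2n+1$. Both $\cos^2\psi_v$ and $\cot\chi_v$ are at least as large for $v=b$ as for $v=a$. Chebyshev's sum inequality and the convexity of the cotangent, followed by $\Psi_X\le\pi$, give
\begin{equation*}
\sum_{v=a,b}\cos^2\psi_v\cot\chi_v\ge(1+\cos\mu\cos\nu)\cot\frac{\chi_a+\chi_b}2\ge(1+\cos\mu\cos\nu)\,m\tan\frac\mu2 .
\end{equation*}
Using $\sin\mu=(1+\cos\mu)\tan(\mu/2)$, we obtain
\begin{equation}
\label{ineq2}
c^2T_X'=m\sin\mu\cos\nu-\sum_{v=a,b}\cos^2\psi_v\cot\chi_v\le-m(1-\cos\nu)\tan\frac\mu2 .
\end{equation}

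Thus $T_X'\le0$. Equality requires $\Psi_X=\pi$, together with $n=1$, $\bar v=0$ in Eq.~(\ref{ineq1}) or $m=1$, $a=b$ in Eq.~(\ref{ineq2}). In both cases $\psi_a+\chi_a=\pi/2$, that is, $aw_a=c$. Since $a^2w_a^2-c^2=(a^2-1)(a^2+c^2)$, this means $a=1$. For $a=1$ we have $\psi_a+\chi_a\equiv\pi/2$ and $t_a+s_a\equiv\pi/\sqrt2$, which gives the two exceptions.
\end{proof}

We traverse the families in the order
\begin{equation}
\label{chain}
S_0,\ M_0^-,\ M_0^+,\ C_1,\ S_1,\ M_1^-,\ M_1^+,\ C_2,\ \ldots,
\end{equation}
with $h$ decreasing on $S_n$ and $M_n^+$ and increasing on $M_n^-$ and $C_n$. The mixed families are omitted if $b=0$. We call the resulting curve in the $(T,\Psi)$ plane the \emph{chain}. It starts at $S_0(a)=(0,0)$, and its pieces join at
\begin{equation*}
S_n(0)=M_n^-(0),\quad M_n^-(b)=M_n^+(b),\quad M_n^+(0)=C_{n+1}(0),\quad C_n(a)=S_n(a).
\end{equation*}
There are only two kinds of discontinuity. If $b=0$, then $T$ jumps by $\pi$ at constant $\Psi$ between $S_n(0)$ and $C_{n+1}(0)$. If a range is cut off at $h=1$, then $\Psi$ jumps upward from $\Psi_{M_n^-}(1)$ or $\Psi_{C_n}(1)$, and both of these are at least $\pi$.

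By Lemma~\ref{mono}, $\Psi$ increases continuously and strictly along the chain from $0$ to $\pi$. Afterwards it exceeds $\pi$, except at an adjoining junction or on the two constant families of the lemma. For $0<\Theta\le\pi$ we define $T_*(\Theta)$ as the duration at the first point of the chain with $\Psi=\Theta$. The controls that this point represents, together with their negatives if $a=b$, are the \emph{chain controls}. Any other point with $\Psi=\Theta$ repeats these controls, apart from $C_{n+1}(0)$ for $b=0$, which adds an idle Off pulse.

The chain controls are listed in Table~\ref{table}, where
\begin{equation}
\Theta_n^C=\Psi_{C_n}\big(\min(a,1)\big),\qquad\Theta_n^M=\Psi_{M_n^-}\big(\min(b,1)\big).
\end{equation}
They reach the target by the converse stated after Eq.~(\ref{psidot}), and by continuity if $h=1$. For $C_n$ the equation for $h$ is $\psi_a+\psi_b=\Theta/(2n)$, with the solution
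\begin{equation}
\label{closed}
c=\tfrac12\left(\kappa+\sqrt{\kappa^2+4ab}\right),\qquad\kappa=(a+b)\cot\frac{\Theta}{2n}.
\end{equation}

\begin{table}[h]
\caption{The chain controls. Each $\Theta\in(0,\pi]$ belongs to exactly one row, for exactly one $n\ge0$. The parameter $h$ is the unique root of $\Psi_X(h)=\Theta$ in the range of that family, and $T_*=T_X(h)$. Pulses alternate, the intermediate ones last $2t_a$ or $2t_b$, and the end pulses may come in either order. The family $S_0$ is a single $a$-pulse of duration $2s_a$. In the last row $v=a$, or also $v=b$ if $h\le b$.}
\label{table}
\begin{ruledtabular}
\begin{tabular}{lccc}
Target & Family $X$ & Pulses & Durations of the end pulses\\
\hline
$\Theta_n^C<\Theta\le2n\delta+2\alpha$ & $S_n$ & $2n+1$ & $t_a+s_a,\quad t_a+s_a$\\
$2n\delta+2\alpha<\Theta\le\Theta_n^M$ & $M_n^-$ & $2n+2$ & $t_a+s_a,\quad t_b-s_b$\\
$\Theta_n^M<\Theta\le2(n+1)\delta$ & $M_n^+$ & $2n+2$ & $t_a+s_a,\quad t_b+s_b$\\
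$2(n+1)\delta<\Theta\le\Theta_{n+1}^C$ & $C_{n+1}$ & $2n+3$ & $t_v+s_v,\quad t_v-s_v$
\end{tabular}
\end{ruledtabular}
\end{table}

\subsection{Exclusion of additional turns}

Equation~(\ref{bc}) fixes $\Psi$ only modulo $2\pi$. We now remove this ambiguity.

\begin{lemma}
\label{turns}
An optimal control with $h<1$ has $\Psi=\Theta$.
\end{lemma}

\begin{proof}
Otherwise $\Psi>2\pi$. Let $n\ge1$ be minimal with $\Psi_{C_n}(h)>\pi$. Since $\Psi_{C_1}(h)<2\pi$, minimality gives $\Psi_{C_n}(h)\le2\pi<\Psi$. As $\psi$ is nondecreasing, the control lasts longer than $n$ periods, so $T>T_{C_n}(h)$. We obtain a contradiction by reaching the south pole, and hence the target, within time $T_{C_n}(h)$.

If $\Psi_{C_n}(0)=2n\delta\le\pi$, this is done by $C_n(\eta)$ for some $\eta<h$.

If $2n\delta>\pi$, we track distances from the two axes, as in the theory of two-axis decompositions of rotations \cite{Hamada}. The axes are at angular distance $\delta$. A rotation about one of them can bring a point at distance $d$ from it to any distance $d'$ from the other with
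\begin{equation}
\label{triangle}
|d-d'|\le\delta\le d+d'\le2\pi-\delta .
\end{equation}
Take $d_j=\min\{\alpha+(j-1)\delta,\ \pi-\alpha\}$ for $1\le j<2n$, and $d_{2n}=\pi-\beta$. Consecutive terms satisfy Eq.~(\ref{triangle}), because $\beta\le\alpha<\pi/2$ and $2n\delta>\pi$. The north pole is at distance $d_1$ from $\hat n_a$, and the south pole is at distance $d_{2n}$ from $\hat n_b$. The poles are therefore joined by $2n$ alternating rotations, through some angles $\gamma_j\in[0,2\pi]$.

The reflection $y\to-y$ fixes the poles and the axes and reverses the sense of rotation. So the angles $2\pi-\gamma_j$ also join the poles. The durations of the two sequences add up to $2\pi n(1/\omega_a+1/\omega_b)=2T_{C_n}(0)$. One of them thus lasts at most $T_{C_n}(0)\le T_{C_n}(h)$.
\end{proof}

\subsection{Exclusion of the remaining bang-bang cases}

Fix $\Theta$, and for any combination $X$ define
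\begin{equation}
\label{Gamma}
\Gamma_X(h)=\Theta-hT_*-A_X(h)=\Theta-\Psi_X+h(T_X-T_*).
\end{equation}
A candidate with $\Psi_X=\Theta$ and $h>0$ is slower than the chain exactly when $\Gamma_X>0$. By Eq.~(\ref{action}),
\begin{equation}
\Gamma_X'=T_X-T_*,\qquad(\Gamma_X/h)'=(\Psi_X-\Theta)/h^2 .
\end{equation}
Let $Y(h_*)=(T_*,\Theta)$ be a point of the chain, so that $\Gamma_X(h_*)=A_Y(h_*)-A_X(h_*)$. Provided that $A_X(h_*)\le A_Y(h_*)$, we then have $\Gamma_X(h)\ge0$ under either of two conditions:
\begin{itemize}
\item[(R1)] $0<h\le h_*$ and $\Psi_X\le\Theta$ on $[h,h_*]$;
\item[(R2)] $h\ge h_*$ and $T_X\ge T_*$ on $[h_*,h]$.
\end{itemize}

\begin{lemma}
\label{zones}
Let $0<h\le\min(a,1)$ and $n\ge0$, and evaluate all quantities at $h$.

(i) If $X\in\{C_n,\tilde S_n\}$ and $\Psi_X\le\Theta\le\Psi_{S_n}$, then $\Gamma_X\ge0$.

(ii) If $h\le b$ and $\Psi_{S_n}\le\Theta\le\Psi_{M_n^+}$, then $\Gamma_{M_n^-}\ge0$.

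(iii) If $h\le b$ and $\Psi_{M_n^+}\le\Theta\le\Psi_{C_{n+1}}$, or if $h>b$ and $\Psi_{S_n}\le\Theta\le\Psi_{C_{n+1}}$, then $\Gamma_{C_{n+1}}\ge0$.
\end{lemma}

\begin{proof}
Each hypothesis places $\Theta$ between two points of the chain with parameter $h$, where $C_0$ stands for the starting point. We choose $Y(h_*)$ between those points.

(i) Here $Y\in\{C_n,S_n\}$ and $h_*\ge h$. On $[h,h_*]$ we have $\Psi_{C_n}\le\Psi_{C_n}(h_*)\le\Theta$. For $X=\tilde S_n$ we also have $\Psi_X\le\Theta$ on this interval. Below $b$ this follows from Lemma~\ref{mono}, and above $b$ from $\tilde S_n=C_n$. The inequality $A_X(h_*)\le A_Y(h_*)$ follows from Eq.~(\ref{G}) unless $X=\tilde S_n$ and $Y=C_n$. In that case $\Psi_X(h_*)\le\Theta=\Psi_Y(h_*)$ forces $q_b(h_*)=0$, so the two actions are equal. Now (R1) applies.

(ii) If $\Theta\ge\Psi_{M_n^-}(h)$, then $Y=M_n^\pm$ and $h_*\ge h$. Since $\Psi_{M_n^-}$ is increasing and $M_n^+=M_n^-+2q_b$, (R1) applies. Otherwise $Y\in\{S_n,M_n^-\}$ and $h_*\le h$. Since $T_{M_n^-}$ is increasing and $M_n^-=S_n+E$, Eq.~(\ref{E}) shows that (R2) applies.

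(iii) Here $h_*\le h$, and $Y$ is $C_{n+1}$, $M_n^+$, $M_n^-$ or $S_n$, the last two only if $h>b$. The difference $C_{n+1}-Y$ is respectively $0$, $E$, $E+2q_b$ or $2E+2q_b$. Its duration is nonnegative, so $T_{C_{n+1}}\ge T_*$ on $[h_*,h]$. Its action at $h_*$ is nonpositive in the first two cases, and also in the last two if $h_*\ge b$. Then (R2) applies.

There remains $Y\in\{S_n,M_n^-\}$ with $h_*<b<h$. The second argument of (ii) gives $\Gamma_{M_n^-}(b)\ge0$. At $b$ we have $C_{n+1}=M_n^-+E$, so $\Gamma_{C_{n+1}}(b)\ge0$. Finally, $\Gamma_{C_{n+1}}'\ge0$ on $[b,h]$.
\end{proof}

Some members of the families (\ref{others}) are just other names for controls on the chain. The sequences $\tilde S_n(b)$ and $D_n^v(v)$ are complementary. If $a=b$, then $\tilde S_n$, $N_n^+$ and $N_n^-(a)$ are the negatives of $S_n$, $M_n^-$ and $M_n^-(a)$. We call all these \emph{duplicates}.

\begin{lemma}
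\label{exclude}
A candidate of Sec.~\ref{sec:candidates} that belongs to one of the families (\ref{others}), has $\Psi=\Theta$ and is not a duplicate lasts longer than $T_*$.
\end{lemma}

\begin{proof}
First let $X=\tilde S_n$, with $0\le h<b<a$. Then $\Psi_{C_n}(h)<\Theta<\Psi_{S_n}(h)$, so $h_*>h$ in the proof of Lemma~\ref{zones}(i). That argument shows that $\Gamma_X(\eta)/\eta$ is nonincreasing on $(h,h_*]$ and nonnegative at $h_*$. By Lemma~\ref{mono} it decreases strictly just to the right of $h$. Its limit as $\eta\downarrow h$, which is $T_X(h)-T_*$, is therefore positive. This includes $h=0$, since then $\Gamma_X(0)=0$. It also includes $h\ge1$ for $n=0$, where $P$ does not appear.

The other candidates have $h>0$ and can be written as
\begin{equation}
\label{decomp}
N_n^-=C_n+E,\qquad N_n^+=\tilde S_n+E,\qquad D_n^a=\tilde S_n+2E,\qquad D_n^b=S_n+2E .
\end{equation}
All of them satisfy $\Psi_X\le\Psi_{C_{n+1}}$. There are three cases.

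If $\Theta\le\Psi_{S_n}$, then $X\neq D_n^b$. Thus $X=X_0+kE$ with $X_0\in\{C_n,\tilde S_n\}$ and $k\ge1$. Equation~(\ref{E}) and Lemma~\ref{zones}(i) give $\Gamma_X>\Gamma_{X_0}\ge0$.

If $h\le b$ and $\Psi_{S_n}<\Theta\le\Psi_{M_n^+}$, we compare with $M_n^-=S_n+E$. For the four families (\ref{decomp}), $\Gamma_X-\Gamma_{M_n^-}$ equals respectively
\begin{equation*}
2G_a,\qquad2(G_a-G_b),\qquad2(G_a-G_b)-A_E,\qquad-A_E .
\end{equation*}
These are positive except for duplicates, and Lemma~\ref{zones}(ii) gives $\Gamma_X>0$.

In the remaining case $X\ne N_n^\pm$, because these families have $h\le b$ and $\Psi_X\le\Psi_{M_n^+}$. So $X=D_n^v$ with $h<v$, and Lemma~\ref{zones}(iii) gives $\Gamma_X=\Gamma_{C_{n+1}}+2G_v>0$.
\end{proof}

For $X=N_n^\pm$, the first two cases used only $\Psi_X\le\Theta$, and they remain valid at $h=1$. Hence, except for duplicates,
\begin{equation}
\label{extra}
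\Gamma_{N_n^\pm}(h)>0\qquad\text{if}\quad0<h\le\min(b,1)\quad\text{and}\quad\Psi_{N_n^\pm}(h)\le\Theta\le\Psi_{M_n^+}(h).
\end{equation}

\subsection{Singular case}
\label{sec:singular}

Consider a nonconstant optimal control with $h=1$, which requires $a\ge1$. In this subsection all functions of $h$ are evaluated at $h=1$. Now $\phi_x=0$ only at $\vec\phi=\hat z$. A pulse that leaves this point and returns to it is a rotation through $2\pi$ and could be deleted. The zeros of $\phi_x$ therefore form a single interval, of length $\tau\ge0$. On it $u=0$ by Eq.~(\ref{phi}), and $\vec r$ moves along the equator. One pulse precedes this interval and one follows it. They have amplitudes $v_0,v_1\ge1$ and durations $\pi/\omega_{v_i}+\epsilon_is_{v_i}$, and they advance $\psi$ by $\pi/2+\epsilon_i\chi_{v_i}$.

Since $Z=0$ on the interval, we carry the phase across it with $W=y-i\lambda_y$. There $\dot{\vec r}=\vec\lambda$ and $\dot{\vec\lambda}=-\vec r$, so $\dot W=iW$, and $|W|=1$. By $\dot Z=uW$, the variable $Z$ enters the interval with the phase of $-uW$ and leaves with the phase of $uW$. Its phase thus changes by $\tau+\pi$ if the two pulses have the same sign, and by $\tau$ otherwise. The condition $Z(T)=e^{i\Theta}$ becomes
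\begin{align}
\tau&=\Theta+j\pi-\epsilon_0\chi_{v_0}-\epsilon_1\chi_{v_1},\label{tau}\\
T&=\Theta+j\pi+\frac{\pi}{\omega_{v_0}}+\frac{\pi}{\omega_{v_1}}-\epsilon_0G_{v_0}-\epsilon_1G_{v_1},\label{Tsing}
\end{align}
where the integer $j$ is even for equal signs and odd for opposite signs. As $\tau\ge0$ and $\chi_v<\pi/2$, we have $j\ge-1$.

If $j=-1$, then $b\ge1$ and $(T,\Theta)=X(1)+(\tau,\tau)$ for some $X\in\{M_0^\pm,N_0^\pm\}$. Hence $T-T_*=\Gamma_X(1)$. For $M_0^\pm$ and for duplicates we have $\Psi_X(1)\ge\pi$. This forces $\tau=0$ and $\Theta=\pi$, and the control is a chain control. In the other cases Eq.~(\ref{extra}) applies, since $\Theta\le\pi\le\Psi_{M_0^+}(1)$, and gives $T>T_*$.

If $j\ge0$, then $T>\pi/\omega_a$. Indeed, a pulse with $\epsilon_i=1$ alone lasts at least $\pi/\omega_a$, and for $\epsilon_0=\epsilon_1=-1$ the claim follows from Eq.~(\ref{Tsing}). For $\Theta\le2\alpha$ these controls therefore lose to the single pulse $S_0$.

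For $j\ge0$ and $\Theta>2\alpha$, Eqs.~(\ref{G}) and (\ref{Tsing}) give $T\ge T_s$, where
\begin{equation}
\label{Ts}
T_s(\Theta)=\Theta+\frac{2\pi}{\omega_a}-2G_a(1)=\Theta-2\arccos\frac1a+\frac2{\omega_a}\left(\pi+\arccos\frac1{a^2}\right).
\end{equation}
Equality holds only for the following control and, if $a=b$, its negative:
\begin{equation}
\label{BSB}
u=a,\ 0,\ a\quad\text{for the times}\quad\frac{\pi+\arccos a^{-2}}{\omega_a},\quad\Theta-2\arccos\frac1a,\quad\frac{\pi+\arccos a^{-2}}{\omega_a}.
\end{equation}
The middle time is positive because $\chi_a(1)=\arccos(1/a)<\alpha$. The control reaches the target by Eq.~(\ref{tau}).

\subsection{Synthesis of the cases}
\label{sec:synthesis}

\begin{theorem}
Consider the system (\ref{bloch}) with the bounds (\ref{bounds}) and the target $z=\cos\Theta$, where $0<\Theta\le\pi$.

(a) If $a<1$ or $\Theta\le2\arctan a$, then $T_{\min}=T_*$. The optimal controls are exactly those of Table~\ref{table}.

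(b) If $a\ge1$ and $\Theta>2\arctan a$, then $T_{\min}=\min(T_*,T_s)$. The controls of Table~\ref{table} are optimal when $T_*\le T_s$, the control (\ref{BSB}) is optimal when $T_s\le T_*$, and there are no others. On this range $T_*-T_s$ increases strictly with $\Theta$, so its sign changes at most once.

For $a=b$, each control is understood together with its negative.
\end{theorem}

\begin{proof}
The chain controls reach the target. The control set is compact and convex and the dynamics is affine in $u$, so an optimal control exists by Filippov's theorem \cite{BSS}.

Suppose it is constant or has $h<1$. By Sec.~\ref{sec:candidates} and Lemma~\ref{turns}, it belongs to one of the families (\ref{principal}) and (\ref{others}) with $\Psi=\Theta$. By Lemmas~\ref{mono} and \ref{exclude}, it is a chain control. Otherwise $h=1$, and Sec.~\ref{sec:singular} shows that it is a chain control or, in case (b) only, the control (\ref{BSB}).

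For $2\alpha<\Theta<\pi$ the chain has $h<1$. So $dT_*/d\Theta=1/h>1$ away from the junctions, and any jumps of $T_*$ are upward. Since $dT_s/d\Theta=1$, the last claim of (b) follows.
\end{proof}

\section{Examples}
\label{sec:examples}

The decimal numbers below are evaluations of the formulas above, with times in units of $1/\Delta$.

\emph{Nonnegative field.} Let $b=0$ and $a=r$. A single pulse is optimal whenever $r\ge\tan(\Theta/2)$. If $r$ is below this value and $r<1$, define $n\ge1$ by
\begin{equation}
\tan\frac{\Theta}{2(n+1)}\le r<\tan\frac{\Theta}{2n}.
\end{equation}
Since $\Theta_n^C=2n\arcsin r$, the optimal sequences have $n$ Off pulses, each of duration $\pi$. For $r\ge\sin[\Theta/(2n)]$ they are complementary, with
\begin{equation}
T_{\min}=n\pi+\frac{2n}{\omega_r}\left[\pi-\arcsin\left(\omega_r\cos\frac{\Theta}{2n}\right)\right].
\end{equation}
For $r<\sin[\Theta/(2n)]$ the optimal sequence is unique and symmetric. It lasts $n\pi+2nt_r+2s_r$, where $h$ is the unique root in $[0,r]$ of
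\begin{equation}
n\arctan\frac r{\sqrt{1-h^2}}+\arctan\sqrt{r^2-h^2}=\frac\Theta2 .
\end{equation}
Setting $\Theta=\pi/2$ proves the pattern of Ref.~\cite{EPS} for every $n$.

\emph{Inversion with a strong nonnegative field.} Let $b=0$, $a=r>1$ and $\Theta=\pi$. The chain gives $T_*=\pi+2\pi/\omega_r=T_s+2G_r(1)>T_s$. The control (\ref{BSB}) is thus the only optimal one, and
\begin{equation}
T_{\min}=2\arcsin\frac1r+\frac{2}{\sqrt{1+r^2}}\left(\pi+\arccos\frac1{r^2}\right).
\end{equation}
This behaves as $(3\pi+2)/r$ for large $r$, whereas a single nonsingular Off pulse already lasts $\pi$. For $r=2$ the first pulse leads to $(1/2,\sqrt3/2,0)$, free precession leads to $(-1/2,\sqrt3/2,0)$, and the last pulse ends at the south pole. The total time is $5.04$, against $T_*=5.95$. With symmetric bounds, by contrast, an optimal inversion has no singular arc \cite{BM}.

\emph{Charging a two-level battery.} Since the field can be switched off, the largest population available at time $T$ is the largest $\sin^2(\Theta/2)$ with $T_{\min}(\Theta)\le T$. For $b=0$ and $a<1$, $T_{\min}$ jumps by $\pi$ at each $\Theta=2n\alpha<\pi$, $n\ge1$. The charging curve therefore has plateaus of length exactly $\pi$ at the heights $\sin^2n\alpha$. For $b>0$, $T_{\min}$ is continuous and there is no plateau before full charge.

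The example of Ref.~\cite{Mazzoncini} corresponds to $a=0.6$, $b=0$. Its plateaus lie at $9/34$ and $225/289$, and full charge is reached by $S_2$ with $h^2=2/11$, in time $13.96$. The values reported there, from a search with at most five switchings, are about $0.26$, $0.78$ and $14.0$. The Theorem shows that further switchings cannot remove the staircase, a possibility which that search left open.

\emph{Unequal bounds of opposite sign.} For $a=1/2$ and $b=1/4$, the optimal family runs through $S_0$, $M_0^-$, $M_0^+$, $C_1$, $S_1$, $M_1^-$, $M_1^+$ and $C_2$. The changes occur at $\Theta=0.927$, $1.138$, $1.417$, $1.609$, $2.345$, $2.597$ and $2.835$. By Eq.~(\ref{closed}), a uniform superposition takes time $6.50$, compared with $7.52$ for $b=0$. Inversion takes time $13.00$.

\section{Conclusion and future work}
\label{sec:conclusion}

We have found all minimum-time controls that transfer a prescribed population out of one level of a closed qubit, with free final phase, when the transverse field is confined to any compact interval containing zero. They lie on one monotone curve of symmetric, mixed and complementary sequences, apart from one bang-singular-bang competitor at strong fields. The analysis does not cover intervals that exclude zero, a prescribed final phase, or relaxation. The first of these is a natural next step, since the motion during each pulse is the same, although $\psi$ is then no longer monotone.

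\end{document}
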